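# The Price of Robustness in Network Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ binary time series of length $T$, one for each potential edge of a network, and look for the edges whose conditional probability of being connected can exceed a given level. Nothing is assumed about dependence across edges or over time. In this model, the false discovery rate (FDR) has been controlled by dividing the Benjamini–Hochberg (BH) level by about $\log n$, or by passing to $e$-values. We determine when a loss of power is necessary. Our procedure controls the FDR for every $n$, $T$ and distribution. If the observations happen to be independent with constant edge probabilities, it asymptotically makes all the discoveries of the uncorrected BH at any smaller level, provided that they are numerous. Given $(\log n)/T\to0$, a procedure with both properties exists if and only if $T/\{\log n\,(\log\log n)^2\}\to\infty$. We also find the exact detection boundary for testing whether the network is empty. It moves from the Bonferroni boundary to the higher criticism boundary as $T$ grows from $n^{o(1)}$ to $n$.

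**Keywords.** Multiple test, False discovery rate control, Arbitrary dependence, E-value, Detection boundary.

## 1 Introduction

An exploratory analysis takes place before a model is available, so its error guarantees should hold without one. Such guarantees usually cost power, and FDR control is the best-known example. The procedure of Benjamini and Hochberg (1995) is valid for independent or positively dependent $p$-values. Under unknown dependence, the procedure of Benjamini and Yekutieli (2001), called the BY, divides the level by $h_n=\sum_{j\le n}1/j$. The analyst pays this factor even when the data are in fact independent.

This article asks whether the payment is necessary in the network exploration problem of Toyoda and Uematsu (2024). There, each edge is a binary time series, and it is null if its probability of being connected, given the past of the whole network, never exceeds $\pi$. Those authors prove FDR control for the BY with binomial $p$-values and for the e-BH of Wang and Ramdas (2022). In their independent and logistic simulations the uncorrected BH is the most powerful method, but it has no general guarantee. They close by suggesting that power might be gained by using the series jointly.

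Our methodology uses them jointly. Each $p$-value is replaced by a betting process that moves only slightly in each period. Because the moves are small, the average return of these processes can be multiplied by a large factor without risking negative wealth. This yields a bound on the number of false discoveries in which dependence enters only through an observed matrix of residuals.

Our theory gives two sharp results, assuming that $(\log n)/T\to0$ and that $T$ is at most polynomial in $n$.

1. *Selecting edges.* FDR control under every distribution is compatible with the power of the BH under independence if and only if $T\gg\log n\,(\log\log n)^2$. The lower bound covers all procedures, including randomized ones. Even below this threshold, our procedure replaces $h_n$ by $h_n^{o(1)}$.
2. *Detecting a network.* When $T=n^{\tau+o(1)}$, we find the exact signal strength at which a test that is valid under arbitrary dependence can detect a sparse network. The boundary depends continuously on $\tau$.

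Several lines of work are related. For arbitrary $p$-values the factor $h_n$ is sharp (Hommel, 1983). The BY can be improved by closure (Xu et al., 2025; Sun and Wang, 2026), but these improvements see only the $p$-values. Other methods approach the BH by assuming weak dependence (Storey et al., 2004), an invariance of the data (Hemerik et al., 2019), a model (Fithian and Lei, 2022), or a known dependency graph (Nguyen and Fithian, 2025). The closest work is that of Tavyrikov et al. (2026), who show that a common filtration reduces the Simes correction to $\log\log n$ for running maxima of $e$-processes. Their correction still diverges, and we show that it does not carry over to binomial $p$-values. Detection boundaries under independence are due to Ingster (1997) and Donoho and Jin (2004). To our knowledge, neither of our two thresholds has appeared before.

Section 2 states the problem, Section 3 gives the procedures, and Section 4 gives the theory. Section 5 concludes. The proofs are in the Appendix.

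## 2 Preliminaries

### 2.1 Connectable networks

Fix $\pi,\alpha\in(0,1)$ and put $\sigma^2=\pi(1-\pi)$. We observe $X_{it}\in\{0,1\}$ for $i\in[n]$ and $t\in[T]$, where $n\ge2$. Let $\mathcal F_t$ be generated by all observations up to time $t$, and let $\xi_{it}=\mathbb E[X_{it}\mid\mathcal F_{t-1}]$. The null edges and the *$\pi$-connectable network* are
$$
\mathcal H_0=\{i:\xi_{it}\le\pi\text{ a.s. for all }t\in[T]\},\qquad \mathcal H_1=[n]\setminus\mathcal H_0 .
$$
Write $S_{it}=\sum_{s\le t}X_{is}$, $S_i=S_{iT}$ and $\bar F(k)=\mathbb P(\mathrm{Bin}(T,\pi)\ge k)$. Then $P_i=\bar F(S_i)$ is a $p$-variable: $\mathbb P(P_i\le u)\le u$ for all $u\in(0,1)$ and $i\in\mathcal H_0$ (Toyoda and Uematsu, 2024, Theorem 2). An *$e$-variable* is a nonnegative random variable with mean at most one.

The BH at level $\alpha$ selects the largest set $\mathcal R$ such that $P_i\le\alpha|\mathcal R|/n$ for all $i\in\mathcal R$. We denote this set by $\mathrm{BH}(\alpha)$. The BY is $\mathrm{BH}(\alpha/h_n)$.

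### 2.2 Robustness and its price

**Definition 1.** A possibly randomized selection rule $\widehat{\mathcal H}_1$ is *robust* if
$$
\mathrm{FDR}=\mathbb E\left[\frac{|\widehat{\mathcal H}_1\cap\mathcal H_0|}{|\widehat{\mathcal H}_1|\vee1}\right]\le\alpha
$$
for every distribution on $\{0,1\}^{n\times T}$. A test is *robust* if it rejects with probability at most $\alpha$ under every distribution with $\mathcal H_1=\emptyset$.

We measure the price of robustness where the BH is known to be valid. Let $\mathcal I$ be the class of distributions under which all $X_{it}$ are independent and $X_{it}\sim\mathrm{Ber}(\pi_i)$ for some $\pi_1,\dots,\pi_n$.

**Definition 2.** A sequence of rules *matches the BH* if, for every $\alpha'\in(0,\alpha)$,
$$
\sup_{\mathbb P\in\mathcal I}\ \mathbb P\Big(|\mathrm{BH}(\alpha')|\ge n^{1/20},\ |\widehat{\mathcal H}_1|<|\mathrm{BH}(\alpha')|\Big)\to0 .
$$

Our results are unchanged if $n^{1/20}$ is replaced by any smaller cutoff that grows faster than $\log n\log T$.

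## 3 Methodology

### 3.1 Construction of e-variables

Choose a tuning parameter $\gamma\in(0,\sigma^2/4)$, and set
$$
\beta=\frac1\gamma\sqrt{\frac{\log n}T},\qquad \mathcal M=\Big\{m\in\mathbb N:1\le m\le\frac1{5\beta}\Big\}.
$$
For each threshold $k\in[T]$, we smooth the indicator of $\{s\ge k\}$ into $\varphi_k(s)=e^{-\beta(k-s)_+}$. Define
$$
M_{kt}(s)=\mathbb E\,\varphi_k\big(s+\mathrm{Bin}(T-t,\pi)\big),\qquad q_k=M_{k0}(0),\qquad E^k_{it}=\frac{M_{kt}(S_{it})}{q_k}.
$$
Turning a fixed-sample test into a process by conditional expectation is a known device; see Koning and van Meer (2025). The smoothing keeps the steps of the process small.

Indeed, $M_{k,t-1}(s)=\pi M_{kt}(s+1)+(1-\pi)M_{kt}(s)$ and $1\le M_{kt}(s+1)/M_{kt}(s)\le e^\beta$. Hence
$$
E^k_{it}/E^k_{i,t-1}=1+\lambda^k_{it}(X_{it}-\pi)\in[e^{-\beta},e^{\beta}] \tag{3.1}
$$
for an $\mathcal F_{t-1}$-measurable $\lambda_{it}^k\in[0,e^\beta-1]$. For $i\in\mathcal H_0$, the process $E^k_{it}$ is therefore a supermartingale starting at one, of the product form used by Toyoda and Uematsu. We define its *residuals* by
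$$
Z^k_{it}=1-E^k_{i,t-1}/E^k_{it}.
$$

### 3.2 Selection and detection

Put $\bar\alpha=(1-2\gamma)\alpha$ and $\ell=\log\{T^2/(\gamma\alpha)\}$. For matrices, $\|\cdot\|$ is the operator norm. We call the following rule the *residual-checked BH*, or r-BH.

**Procedure 1 (r-BH).** For each $k\in[T]$ such that $\mathcal R_k=\{i:S_i\ge k\}$ has size $R_k\ge1$, perform the following steps.

*Step 1.* Form the set of *borderline* edges $\mathcal B_k=\{i\in\mathcal R_k:P_i>\gamma\alpha R_k/(nh_n)\}$ and the matrix $\mathbf Z_k=(Z^k_{it})_{i\in\mathcal B_k,\,t\in[T]}$.

*Step 2.* Compute
$$
\Gamma_k=\frac{\|\mathbf Z_k\|^2}{\bar\alpha R_k},\qquad C_k=\min_{m\in\mathcal M}\exp\Big(\frac\ell m+2m\Gamma_k\Big),
$$
where $C_k=\infty$ if $\mathcal M$ is empty.

*Step 3.* Accept $k$ if $\min\{|\mathcal B_k|,\,nq_kC_k\}\le\bar\alpha R_k$.

The output $\widehat{\mathcal H}_1$ is $\mathcal R_k$ for the smallest accepted $k$. It is empty if no $k$ is accepted.

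The BH accepts $k$ when $n\bar F(k)\le\alpha R_k$, and $q_k$ is close to $\bar F(k)$. Thus $C_k$ is a correction computed from the data, and it takes the place of $h_n$. Each $k$ requires one table of size $O(T^2)$ and one largest singular value.

The same processes give a test of $\mathcal H_1=\emptyset$.

**Procedure 2.** Let $\bar E^k_t=n^{-1}\sum_{i\in[n]}E^k_{it}$. Reject if $\min_iP_i\le\alpha/(2n)$ or if
$$
\prod_{t=1}^T\Big\{1+m\Big(\frac{\bar E^k_t}{\bar E^k_{t-1}}-1\Big)\Big\}\ge\frac{2T^2}\alpha\quad\text{for some }k\in[T],\ m\in\mathcal M. \tag{3.2}
$$

### 3.3 Comparison

Table 1 compares the selection rules. Its last row anticipates Section 4, with $\gamma$ tending slowly to zero and many discoveries.

**Table 1: Comparison of selection rules**

| | Robust | Divisor of the BH level under independence |
|---|---|---|
| BH | no | $1$ |
| BY | yes | $h_n$ |
| r-BH | yes | $h_n^{o(1)}$ if $T\gg\log n$; $\ 1+o(1)$ if $T\gg\log n(\log\log n)^2$ |

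## 4 Statistical Theory

Theorems 1 and 2 are finite-sample statements. The other results assume the following condition.

**Condition 1.** As $n\to\infty$, $(\log n)/T\to0$ and $\log T=O(\log n)$.

### 4.1 Theory for our e-variables

Our main tool applies to general supermartingales.

**Theorem 1.** *Let $\mathcal N$ be a nonrandom finite set. Let $(E_{it})_{t=0}^T$, $i\in\mathcal N$, be positive supermartingales in a common filtration, with $E_{i0}=1$ and $|\log(E_{it}/E_{i,t-1})|\le\beta$. Put $Z_{it}=1-E_{i,t-1}/E_{it}$. For each $m$ with $1\le m\le1/(5\beta)$, there is an $e$-variable $\mathcal E_m$ such that, simultaneously for all nonempty $A\subseteq\mathcal N$,*
$$
\log\frac{|A|}{|\mathcal N|}+\frac1{|A|}\sum_{i\in A}\log E_{iT}\le\frac{\log\mathcal E_m}m+2m\sum_{t=1}^T\Big(\frac1{|A|}\sum_{i\in A}Z_{it}\Big)^2. \tag{4.1}
$$

The usual averaging argument bounds the left side by the logarithm of the $e$-variable $|\mathcal N|^{-1}\sum_iE_{iT}$. Theorem 1 divides such a logarithm by $m$. The cost involves only the residuals in $A$, and $A$ may depend on the data.

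The proof uses exponential weights with a second-order term, in the spirit of Cesa-Bianchi et al. (2007). The new step is to penalize each process by the product of its residual and the current average return.

### 4.2 Theory for the FDR control

**Theorem 2.** *For all $n\ge2$, $T\ge1$ and $\gamma\in(0,\sigma^2/4)$, Procedures 1 and 2 are robust. The output of Procedure 1 always contains $\mathrm{BH}(\gamma\alpha/h_n)$.*

It matters that the correction depends on the data. A fixed divisor cannot be much smaller than $h_n$, despite the common filtration.

**Proposition 1.** *Assume Condition 1 and fix $\varepsilon\in(0,1)$. There are distributions with $\xi_{it}=\pi$ for all $i$ and $t$ under which the FDR of $\mathrm{BH}(\alpha/(\log n)^{1-\varepsilon})$ tends to one.*

### 4.3 Theory for the power guarantee

Suppose that $[n]$ is partitioned into nonrandom sets $G_0,G_1,\dots,G_\chi$, where $1\le\chi\le n$. The procedure does not know this partition, and dependence between the sets is unrestricted. Of $G_0$, which may be empty, we ask only that
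$$
\mathbb P\big(P_i\in[n^{-2},\alpha]\text{ for some }i\in G_0\big)\to0.
$$
For the other sets we consider two alternative conditions.

**Condition 2.** For each $j\ge1$, given $(S_i)_{i\in G_j}$, the series in $G_j$ are independent, and series $i$ is uniform on the binary sequences with sum $S_i$.

**Condition 3.** For each $j\ge1$ and $t$, the variables $X_{it}$, $i\in G_j$, are independent given $\mathcal F_{t-1}$. With probability tending to one, $T^{-1}\sum_t(\xi_{it}-\pi)^2\le d_n$ for all $i$ with $P_i\in[n^{-2},\alpha]$, where $\{d_n+(\log n)/T\}\log n\log T\to0$.

Every distribution in $\mathcal I$ satisfies Condition 2 with $\chi=1$. Suppose instead that the potential edges form a complete graph, each edge is i.i.d. over time, and edges with no common nodes are mutually independent. Splitting the graph into matchings then gives Condition 2 with $\chi=O(\sqrt n)$. Condition 3 permits nonstationarity and lagged feedback between edges, as in a logistic autoregression.

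Define
$$
\Delta_n=\sqrt{\frac{\log n}T}\,\log\log n .
$$

**Theorem 3.** *Fix $\gamma$. Assume Condition 1 and either Condition 2 or Condition 3, and let $\kappa_n/(\chi\log n\log T)\to\infty$. There are nonrandom*
$$
\rho_n=\frac{\exp\{O(\Delta_n)+o(1)\}}{1-4\gamma/\sigma^2}
$$
*such that, with probability tending to one, the r-BH contains every set $\mathrm{BH}(\alpha/\rho)$ that has $\rho\ge\rho_n$ and at least $\kappa_n$ elements. The conclusion is uniform over $\mathcal I$.*

Here $\exp\{O(\Delta_n)\}=h_n^{O(\sqrt{(\log n)/T})}=h_n^{o(1)}$.

### 4.4 Theory for the price of robustness

Our main result shows that $\Delta_n$ is the right quantity for all procedures.

**Theorem 4.** *Under Condition 1, a sequence of robust rules that matches the BH exists if and only if*
$$
\frac{T}{\log n\,(\log\log n)^2}\to\infty,
$$
*that is, if and only if $\Delta_n\to0$. More precisely:*

*(i) If $\Delta_n\to0$, the r-BH matches the BH when $\gamma\to0$ sufficiently slowly.*

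*(ii) If $\Delta_n$ is bounded away from zero along a subsequence, there are $\alpha'<\alpha$ and $c>0$ such that, for all large $n$ in the subsequence, every robust rule satisfies*
$$
\sup_{\mathbb P\in\mathcal I}\mathbb P\Big(|\mathrm{BH}(\alpha')|\ge n^{1/20},\ |\widehat{\mathcal H}_1|<(1-c)|\mathrm{BH}(\alpha')|\Big)\ge c .
$$

The threshold arises as follows. On an event whose probability is a negative power of $\log n$, a group of dependent null edges can all gain of order $\log\log n$ connections. Each extra connection changes $\log P_i$ by an amount of order $\sqrt{(\log n)/T}$. There are enough disjoint groups for one of them to succeed. The non-null edges can then conceal these events and move the BH threshold to the successful group.

We turn to detection, where the price appears in the leading constant of the signal strength. For $\vartheta\in(0,1)$ and $r>0$, let $\mathbb Q$ be the following distribution. The edges are independent. Each is i.i.d. $\mathrm{Ber}(\pi+\sigma\sqrt{2r(\log n)/T})$ with probability $n^{-\vartheta}$, and i.i.d. $\mathrm{Ber}(\pi)$ otherwise.

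**Theorem 5.** *Fix $\gamma$, assume Condition 1, and let $\log T/\log n\to\tau$. Define*
$$
r^*(\vartheta,\tau)=\sup_{p>1}\frac{p\vartheta-1-(p-2)_+\,\tau/2}{p(p-1)} . \tag{4.2}
$$
*(i) If $r>r^*$, the power of Procedure 2 against $\mathbb Q$ tends to one.*

*(ii) If $r<r^*$, every sequence of robust tests has power at most $\alpha+o(1)$ against $\mathbb Q$.*

For $\tau\in[0,1]$, maximizing in (4.2) gives
$$
r^*(\vartheta,\tau)=\begin{cases}
0, & \vartheta\le\tau/2,\\
\big(\sqrt{1-\tau}-\sqrt{1-\vartheta-\tau/2}\big)^2, & \tau/2<\vartheta\le(3-\tau)/4,\\
\vartheta-1/2, & (3-\tau)/4<\vartheta\le3/4,\\
(1-\sqrt{1-\vartheta})^2, & \vartheta>3/4.
\end{cases}
$$
For $\tau>1$ we have $r^*(\vartheta,\tau)=r^*(\vartheta,1)$. At $\tau=0$ this is the boundary of the Bonferroni test. At $\tau=1$ it is the boundary of Ingster (1997) and Donoho and Jin (2004) for independent Gaussian data. For $\vartheta\in(1/2,3/4)$, robust tests attain the latter exactly when $\tau\ge3-4\vartheta$.

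## 5 Conclusion

We have determined how long the series must be for network exploration to be robust at no asymptotic cost. For selecting edges, the answer is $T\gg\log n\,(\log\log n)^2$. For detecting a sparse network, the cost is given by the boundary (4.2). Both upper bounds use the fact that no single period can change the evidence much. Both lower bounds use rare common drops that offset an apparent signal.

Three questions remain. (i) Our power results are asymptotic, and the constants are not optimized. We have not run simulations, and for moderate $T$ the BY may be more powerful than the r-BH. (ii) Under strong dependence, the r-BH is only guaranteed to contain the BY at level $\gamma\alpha$. It would be useful to raise this level toward $\alpha$. (iii) We do not know the price of robustness when $T=O(\log n)$.

## A Appendix: Proofs of the Theoretical Results

Write $L=\log n$ and $\bar\beta=e^\beta-1$, so that $\bar\beta\le5\beta/4$ when $\beta\le1/5$. Let $f$ be the probability function of $\mathrm{Bin}(T,\pi)$. Constants in $O(\cdot)$ may depend on the fixed parameters.

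We call the series of one edge a *row*. Let $\mathbb P_0$ be the law of an i.i.d. $\mathrm{Ber}(\pi)$ row $x$, with partial sums $s_t$. Densities of rows are taken with respect to $\mathbb P_0$. Put
$$
\Lambda^v_t=\prod_{u\le t}\{1+v(x_u-\pi)\},
$$
so that $\Lambda_T^v$ is the density of an i.i.d. $\mathrm{Ber}(\pi+v\sigma^2)$ row. We use the following standard Hellinger bound; see, for example, Cai and Wu (2014).

**(H)** If densities $g$ and $g'$ satisfy $\mathbb E_0(\sqrt g-\sqrt{g'})^2=o(1/n)$, then the total variation distance between their $n$-fold products tends to zero.

### A.1 Binomial estimates

**Lemma 1.** *(a) Let $\pi'\to\pi$, $z\to\infty$ and $z=o(\sqrt N)$. The probability that $\mathrm{Bin}(N,\pi')$ exceeds its mean by at least $z\sigma\sqrt N$ is $e^{-(1+o(1))z^2/2}$. The same holds for the lower tail.*

*(b) Both $f$ and $\bar F$ are log-concave. Let $\delta\to0$, $\delta\sqrt T\to\infty$, $\theta=\delta/\sigma^2$ and $s-\pi T\sim\delta T$. Then both $f(s+1)/f(s)$ and $\bar F(s+1)/\bar F(s)$ equal $e^{-(1+o(1))\theta}$.*

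*(c) Under Condition 1, for large $n$ and all $k$ with $\bar F(k)\ge n^{-2}$,*
$$
\bar F(k)\le q_k\le\frac{\bar F(k)}{1-3\gamma/\sigma^2}\le4\bar F(k).
$$

*Proof.* Part (a) is the standard moderate deviation estimate, a consequence of Stirling's formula.

For (b), the ratio $f(s+1)/f(s)=(T-s)\pi/\{(s+1)(1-\pi)\}$ is decreasing. So $f$ is log-concave, and hence so is its tail. The ratio has the stated expansion at $s$, and also over the next $O(1/\theta)$ steps because $1/\theta=o(\delta T)$. Summing gives $\bar F(s)\sim f(s)/\theta$, which yields the expansion for $\bar F$.

For (c), Hoeffding's inequality gives $k\le\pi T+\sqrt{TL}$. Let $J=\lceil\sqrt{TL}\rceil$. By log-concavity and (a), for all integers $s\le k$,
$$
\log\frac{\bar F(s-1)}{\bar F(s)}\le-\frac{\log\bar F(k+J)}J\le\frac{2+o(1)}{\sigma^2}\sqrt{\frac LT}\le\theta_0:=\frac{3\gamma\beta}{\sigma^2}.
$$
Since $\varphi_k(s)=(1-e^{-\beta})\sum_{j\ge0}e^{-\beta j}\mathbf 1\{s\ge k-j\}$, it follows that
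$$
1\le\frac{q_k}{\bar F(k)}\le\frac{1-e^{-\beta}}{1-e^{-(\beta-\theta_0)}}\le\frac\beta{\beta-\theta_0}.\qquad\square
$$

### A.2 Proof of Theorem 1

Let $Y_{it}=E_{it}/E_{i,t-1}-1$. Then $(1+Y_{it})Z_{it}=Y_{it}$, both $|Y_{it}|$ and $|Z_{it}|$ are at most $\bar\beta$, and $\bar\beta\le m\bar\beta\le1/4$. Starting from $W_{i0}=1$, define
$$
\bar Y_t=\frac{\sum_{i\in\mathcal N}W_{i,t-1}Y_{it}}{\sum_{i\in\mathcal N}W_{i,t-1}},\qquad W_{it}=W_{i,t-1}(1+Y_{it})e^{-2m\bar Y_tZ_{it}},\qquad\mathcal E_m=\prod_{t=1}^T(1+m\bar Y_t).
$$
The weights in $\bar Y_t$ are known at time $t-1$, so $\bar Y_t$ has nonpositive conditional mean. Also $|m\bar Y_t|\le1/4$. Hence $\mathcal E_m$ is an $e$-variable.

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $4m^2\bar\beta^2\le m/4$, we obtain
$$
\frac{W_{it}}{W_{i,t-1}}\le1+Y_{it}-2m\bar Y_tY_{it}+4m^2\bar Y_t^2Y_{it}Z_{it}\le1+Y_{it}-2m\bar Y_tY_{it}+\frac m4\bar Y_t^2 .
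$$
Average this with weights $W_{i,t-1}$. Since $x-x^2\le\log(1+x)$ for $|x|\le1/2$,
$$
\log\frac{\sum_iW_{it}}{\sum_iW_{i,t-1}}\le\bar Y_t-\frac{7m}4\bar Y_t^2\le\frac{\log(1+m\bar Y_t)}m-\frac{3m}4\bar Y_t^2. \tag{A.1}
$$
Let $\bar Z_t=|A|^{-1}\sum_{i\in A}Z_{it}$. Keeping only the terms in $A$ and applying the arithmetic–geometric mean inequality gives
$$
\log\frac{\sum_iW_{iT}}{|\mathcal N|}\ge\log\frac{|A|}{|\mathcal N|}+\frac1{|A|}\sum_{i\in A}\log E_{iT}-2m\sum_t\bar Y_t\bar Z_t .
$$
Combine this with the sum of (A.1) over $t$. The inequality $2yz-3y^2/4\le2z^2$ then gives (4.1). $\square$

### A.3 Proof of Theorem 2

We may assume that $\mathcal H_0\ne\emptyset$. Apply Theorem 1 with $\mathcal N=\mathcal H_0$ to each pair $(k,m)\in[T]\times\mathcal M$. There are at most $T^2$ pairs. By Markov's inequality, the event $\mathcal G$ that all the resulting $e$-variables are at most $e^\ell$ has probability at least $1-\gamma\alpha$.

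On $\mathcal G$, let $k$ be accepted and put $A=\mathcal H_0\cap\mathcal B_k$. We claim that $|A|\le\bar\alpha R_k$. Suppose not. Then $|\mathcal B_k|>\bar\alpha R_k$, so acceptance means that $nq_kC_k\le\bar\alpha R_k$. Each $i\in A$ has $E^k_{iT}=1/q_k$, and
$$
\sum_t\Big(\frac1{|A|}\sum_{i\in A}Z^k_{it}\Big)^2\le\frac{\|\mathbf Z_k\|^2}{|A|}\le\Gamma_k .
$$
Thus (4.1) gives $|A|\le nq_kC_k\le\bar\alpha R_k$, a contradiction.

For the other selected edges we use the BY argument, in the form of Blanchard and Roquain (2008). Let $u=\gamma\alpha/(nh_n)$ and $\phi(p)=\mathbf 1\{p\le nu\}/\lceil p/u\rceil$. If $i\in\mathcal R_k\setminus\mathcal B_k$, then $1/R_k\le\phi(P_i)$. Since $\phi$ is nonincreasing, $\mathbb E\phi(P_i)\le\int_0^1\phi=\gamma\alpha/n$ for $i\in\mathcal H_0$. Therefore
$$
\mathrm{FDR}\le\bar\alpha+\mathbb P(\mathcal G^c)+\gamma\alpha\le\alpha .
$$
If $\mathrm{BH}(\gamma\alpha/h_n)$ is nonempty, it equals some $\mathcal R_k$ with $\mathcal B_k=\emptyset$, and this $k$ is accepted.

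Finally, let $\mathcal H_1=\emptyset$. Then $\bar E^k_t/\bar E^k_{t-1}-1$ has nonpositive conditional mean and modulus at most $\bar\beta$. So each product in (3.2) is an $e$-variable, and a union bound shows that Procedure 2 is robust. $\square$

### A.4 Proof of Proposition 1

Put $\delta=\sigma\sqrt{L/T}$, $\theta=\delta/\sigma^2$, $\rho=L^{1-\varepsilon/2}$ and $J=\lfloor L^{1-\varepsilon/4}\rfloor$. Let $w=\lceil2T(\log\rho)/L\rceil$ and $T_0=T-w\sim T$. Write $\bar F_0$ for the tail of $\mathrm{Bin}(T_0,\pi)$. For $j\le J+1$, set $k_j=\lceil(\pi+\delta)T_0\rceil+j\lceil1/\theta\rceil$. Since $\delta\theta T=L$, we have $k_j-\pi T_0\sim\delta T_0$ uniformly in $j$.

Up to time $T_0$, let all observations be i.i.d. $\mathrm{Ber}(\pi)$. For $j\in[J]$, group $j$ consists of the edges with $k_j\le S_{iT_0}<k_{j+1}$. After $T_0$, the edges in a group all copy one fresh i.i.d. $\mathrm{Ber}(\pi)$ sequence, independently across groups. The other edges continue independently. Then $\xi_{it}=\pi$ throughout.

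By Lemma 1, $\bar F_0(k_j)=n^{-1/2+o(1)}$ and $\bar F_0(k_{j+1})/\bar F_0(k_j)\to e^{-1}$. By Chebyshev's inequality, with probability tending to one every group $j$ has size $n_j\ge n\bar F_0(k_j)/2$.

Let $V_j\sim\mathrm{Bin}(w,\pi)$ be the later increment of group $j$, and let $v=\lceil(\pi+\delta)w\rceil$. Log-concavity gives $\bar F_0(k_j+y)\le\bar F_0(k_j)e^{-\theta_jy}$ for all integers $y$, with $\theta_j\sim\theta$. Hence
$$
\bar F(k_j+v)\le\bar F_0(k_j)\,\mathbb Ee^{\theta_j(V_j-v)}\le\bar F_0(k_j)\rho^{-1+o(1)} .
$$
So if $V_j\ge v$, all $p$-values in group $j$ are at most $\alpha L^{\varepsilon-1}n_j/n$, and the BH makes a discovery. By Lemma 1(a), each of these $J$ independent events has probability $\rho^{-1+o(1)}$. At least one occurs with probability tending to one, and every discovery is false. $\square$

### A.5 Proof of Theorem 3

Suppose that $\rho\ge1$ and $|\mathrm{BH}(\alpha/\rho)|\ge\kappa_n$. This set equals $\mathcal R_k$, where $k$ is its smallest count, and $\bar F(k)\le\alpha R_k/(\rho n)$. If $\mathcal B_k=\emptyset$, then $k$ is accepted. Otherwise, for large $n$, each $i\in\mathcal B_k$ satisfies
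$$
\max\{n^{-2},\gamma\bar F(k)/h_n\}<P_i\le\bar F(k)\le\alpha. \tag{A.2}
$$
In particular, we may assume that $\mathcal B_k\cap G_0=\emptyset$.

We show below that, with probability tending to one, all such $k$ have $\Gamma_k\le\Gamma$ for a nonrandom positive number
$$
\Gamma=O(\beta^2\log T)+o(1/\log T). \tag{A.3}
$$
Taking $m=\min\{\lfloor1/(5\beta)\rfloor,\lceil\sqrt{\ell/\Gamma}\rceil\}$ then gives $C_k\le C$, where
$$
\log C=10\beta\ell+3\sqrt{\ell\Gamma}+2\Gamma=O(\beta\log T)+o(1)=O(\Delta_n)+o(1).
$$
The last step uses $\log T=\log L+\log(T/L)$. Set $\rho_n=C/(1-4\gamma/\sigma^2)$. For $\rho\ge\rho_n$, Lemma 1(c) yields
$$
nq_kC_k\le\alpha R_k\frac{1-4\gamma/\sigma^2}{1-3\gamma/\sigma^2}\le\bar\alpha R_k,
$$
so $k$ is accepted.

It remains to prove (A.3). We use the usual net bounds for operator norms (Vershynin, 2018, Chapter 4). We also use that the squared norm of a matrix is at most the sum of the squared norms of its blocks of rows.

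*Under Condition 2.* Fix $k$ with $\bar F(k)\in[n^{-2},\alpha]$, and let $\tilde{\mathbb P}$ be the law of a row with density $\varphi_k(s_T)/q_k$. The density process is $E_t^k$, and
$$
(E^k_t/E^k_{t-1})Z^k_t=\lambda^k_t(x_t-\pi).
$$
So under $\tilde{\mathbb P}$ the residuals $Z=(Z_t^k)_t$ are martingale differences bounded by $\bar\beta$. For a unit vector $u$, Hoeffding's lemma shows that $\langle u,Z\rangle$ is sub-Gaussian with variance proxy $\bar\beta^2$. Consequently,
$$
\tilde{\mathbb E}\exp\{\langle u,Z\rangle^2/(4\bar\beta^2)\}\le\sqrt2.
$$

Let $s$ be a count whose $p$-value satisfies (A.2). Unimodality gives $f(s)\ge\min\{\bar F(s),1-\bar F(s)\}/(T+1)$. For large $n$, therefore,
$$
\tilde{\mathbb P}(s_T=s)=\frac{f(s)}{q_k}\ge\frac{(1-\alpha)\gamma}{4h_n(T+1)}\ge T^{-2}.
$$
Given $s_T=s$, the law $\tilde{\mathbb P}$ is uniform. Hence a uniform row with sum $s$ satisfies $\mathbb E\exp\{\langle u,Z\rangle^2/(4\bar\beta^2)\}\le T^3$.

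Let $B$ be the set of all $i\in G_j$ that satisfy (A.2), and let $\mathbf Z_B$ be their residual matrix. The set $B\subseteq\mathcal R_k$ is determined by the counts in $G_j$. Conditionally on those counts, Markov's inequality gives
$$
\mathbb P\big(\|\mathbf Z_Bu\|^2>12\bar\beta^2(|B|\log T+T)\big)\le e^{-3T}.
$$
Take a union bound over a $1/2$-net of size $5^T$ and over $k$ and $j$. Outside an event of probability at most $nTe^{-T}\to0$, all these matrices satisfy $\|\mathbf Z_B\|^2\le48\bar\beta^2(|B|\log T+T)$. Summing over $j$ and using $\beta^2T=O(L)$ gives
$$
\Gamma_k=O(\beta^2\log T+\chi L/\kappa_n).
$$
This proves (A.3), with bounds that are uniform over $\mathcal I$.

*Under Condition 3.* Given $\mathcal F_{t-1}$, the residual $Z^k_{it}$ takes two values in $[-\bar\beta,\bar\beta]$. Its mean would be zero if the success probability were $\pi\{1+\lambda^k_{it}(1-\pi)\}$, which is within $\bar\beta$ of $\pi$. Hence
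$$
|\mathbb E[Z^k_{it}\mid\mathcal F_{t-1}]|\le2\bar\beta(|\xi_{it}-\pi|+\bar\beta).
$$
By (A.2) and Condition 3, the matrix of these conditional means on $\mathcal B_k$ has squared Frobenius norm $O\{R_kL(d_n+L/T)\}$.

Let $\tilde{\mathbf Z}_B$ be the matrix of conditionally centered residuals on a nonrandom nonempty set $B\subseteq G_j$. For unit vectors $u$ and $v$, conditional independence and Hoeffding's lemma give $\mathbb P(v^\top\tilde{\mathbf Z}_Bu>z)\le e^{-z^2/(2\bar\beta^2)}$. Take a union bound over $1/4$-nets with $9^{|B|+T}$ pairs of points, over the at most $n^{|B|}$ sets of each size, and over $k$. With probability tending to one, $\|\tilde{\mathbf Z}_B\|^2=O\{\beta^2(|B|L+T)\}$ for all such $B$ and $k$. Thus
$$
\Gamma_k=O(Ld_n+L^2/T+\chi L/\kappa_n)=o(1/\log T).\qquad\square
$$

### A.6 Proof of Theorem 4

Let $\Delta_n\to0$. For each fixed $\gamma$, Theorem 3 applies with $\kappa_n=n^{1/20}$, and $\rho_n\to(1-4\gamma/\sigma^2)^{-1}$. A diagonal argument gives $\gamma_n\to0$ for which $\rho_n\to1$ and the failure probability tends to zero uniformly over $\mathcal I$. With Theorem 2, this proves (i).

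For (ii), we work along the subsequence, on which $T=O(L\log^2L)$. We construct dependent data that are indistinguishable from a mixture of distributions in $\mathcal I$, but have too many null edges above the BH threshold.

**Step 1: the independent models.** Set
$$
\delta=\sigma\sqrt{1.8L/T},\quad\theta=\delta/\sigma^2,\quad t_1=\lfloor2T/3\rfloor,\quad t_2=\lfloor3T/4\rfloor,\quad J=\lfloor L^{1/5}\rfloor .
$$
There is a constant $c_0>0$ with $\delta\log J\ge2c_0$ for large $n$. Let $\epsilon\in(0,1/4)$ be a sufficiently small constant, depending only on $\pi$, $\alpha$ and $c_0$. Define
$$
a=\frac{4\epsilon}{\delta(t_2-t_1)},\qquad b=\frac{4\epsilon}{c_0}\le\frac12,\qquad\eta=\frac{\log(1/\epsilon)}{2\delta T}.
$$
Both $Ta^2$ and $T\eta^2$ are $O(1/L)$. In particular, $\log\Lambda^\eta_T=\eta(s_T-\pi T)+o(1)$ uniformly in $x$.

For $j\in[J]$, let $k_j=\lceil(\pi+\delta)T+4jJ\sqrt T\rceil$. Then $k_j-\pi T\sim\delta T$ uniformly in $j$. Let $1/\epsilon_j$ be the value of $\Lambda_T^{\theta/2}$ at $s_T=k_j$, and put
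$$
g_j=1-\epsilon-\epsilon_j+\epsilon\Lambda_T^\eta+\epsilon_j\Lambda_T^{\theta/2}.
$$
A Taylor expansion gives $\log(1/\epsilon_j)\sim3T\delta\theta/8=0.675L$. So $g_j\ge1/2$ for large $n$, and the law of $n$ i.i.d. rows with density $g_j$ is a mixture of distributions in $\mathcal I$. Moreover, $\mathbb E_0(\Lambda_{t_2}^{\theta/2})^2\le e^{t_2\theta^2\sigma^2/4}\le n^{0.3375}$. Hence, for large $n$,
$$
\mathbb E_0\big(\epsilon_j\Lambda_{t_2}^{\theta/2}\big)^2\le n^{-1.01}. \tag{A.4}
$$

**Step 2: the null rows.** Say that a row is in *zone* $j$ if $|s_{t_1}-k_jt_1/T|\le J\sqrt T$. The zones are disjoint for large $n$.

Give the zones independent hidden *drop times* $U=(U_1,\dots,U_J)$. At each $t\in(t_1,t_2]$, a zone that has not yet dropped does so with probability $a/(a+b)$. Put $U_j=\infty$ if zone $j$ never drops. Then
$$
\mathbb P(U_j=\infty)\ge e^{-a(t_2-t_1)/b}=e^{-c_0/\delta}\ge J^{-1/2}.
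$$
So with probability tending to one, some zone never drops. Let $j^*$ be the first such zone, and put $j^*=1$ if there is none.

For a row in zone $j$, define
$$
w_U(x)=\prod_{t_1<t\le t_2}\{1+a_t(x_t-\pi)\},\qquad a_t=a\mathbf 1\{t<U_j\}-b\mathbf 1\{t=U_j\}.
$$
Outside the zones put $w_U=1$. Since the zone is determined at time $t_1$, the function $w_U$ is a probability density. It satisfies $0<w_U\le e^{4\epsilon/\delta+b}\le eJ$.

Let $\Omega$ be the set of rows with the following two properties:

- $\max_t|s_t-\pi t|\le\sqrt{TL}$;
- if the row is in a zone, then $s_T-\pi T\ge\delta T/6$.

By Hoeffding's maximal inequality, the first fails with probability at most $2n^{-2}$. If the second fails, the centered sum rises by at least $(2/3-o(1))\delta T$ up to $t_1$ and then falls by at least $(1/2-o(1))\delta T$. Lemma 1(a) therefore gives
$$
\mathbb P_0(\Omega^c)\le2n^{-2}+n^{-0.9(2/3+3/4)+o(1)}\le n^{-1.2}. \tag{A.5}
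$$
On $\Omega$ we have
$$
|\log w_U|\le2a\sqrt{TL}+Ta^2+2b\le C_1\epsilon, \tag{A.6}
$$
where $C_1$ depends only on $\pi$ and $c_0$. A row of $\Omega$ that is in a zone also has $\epsilon\Lambda^\eta_T\ge\epsilon^{11/12}/2$. For small $\epsilon$ this exceeds $e^{C_1\epsilon}-1$. Consequently,
$$
(w_U-1)_+\le\epsilon\Lambda_T^\eta\quad\text{on }\Omega. \tag{A.7}
$$

**Step 3: the other rows.** Let $\mathcal U_t$ be generated by the drops up to time $t$. Call a family of functions $h_U$ *causal* if, for each $t$, $\mathbb E_0[h_U\mid x_1,\dots,x_t]$ depends on $U$ only through $\mathcal U_t$. Here and below, $\mathbb E_0$ integrates over $x$ with $U$ fixed. The family $w_U$ is causal. So is
$$
D_U=\epsilon+\epsilon\Lambda_T^\eta-(1-2\epsilon)(w_U-1)+\epsilon_{j^*}\big(\Lambda_T^{\theta/2}-\Lambda_{t_2}^{\theta/2}\big).
$$
Indeed, the last term has conditional mean zero for $t\le t_2$, and $j^*$ is $\mathcal U_{t_2}$-measurable. We have $\mathbb E_0D_U=2\epsilon$. By (A.4), (A.5) and (A.7), the negative part satisfies
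$$
\mathbb E_0D_U^-\le\mathbb E_0\big(\epsilon_{j^*}\Lambda^{\theta/2}_{t_2}-\epsilon\big)_++eJn^{-1.2}=O(n^{-1.01}).
$$

We now remove the negative part while keeping causality. Let $\mu_t$ be the marginal of the signed measure $D_U\,d\mathbb P_0$ on $\{0,1\}^t$. Start from $\mu'_0=2\epsilon$. Obtain $\mu'_{t+1}$ by splitting the $\mu'_t$-mass of each sequence between its two extensions in proportion to $\mu^+_{t+1}$, or equally if both values vanish. Then
$$
\|\mu'_{t+1}-\mu_{t+1}\|_1\le\|\mu'_{t+1}-\mu^+_{t+1}\|_1+\|\mu^-_{t+1}\|_1\le\|\mu'_t-\mu_t\|_1+2\|\mu_{t+1}^-\|_1 .
$$
Also $\|\mu^-_{t+1}\|_1\le\mathbb E_0D_U^-$. Thus the density $D'_U$ of $\mu'_T$ is nonnegative and causal, has mass $2\epsilon$, and satisfies $\mathbb E_0|D'_U-D_U|=O(Tn^{-1.01})$.

Put $p_U=(1-2\epsilon)w_U+D'_U$. Then $p_U-g_{j^*}=(D'_U-D_U)-\epsilon_{j^*}(\Lambda^{\theta/2}_{t_2}-1)$. For $g\ge1/2$, we have $(\sqrt p-\sqrt g)^2\le\min\{|p-g|,2(p-g)^2\}$. Hence, uniformly in $U$,
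$$
\mathbb E_0\big(\sqrt{p_U}-\sqrt{g_{j^*}}\big)^2\le2\mathbb E_0|D'_U-D_U|+8n^{-1.01}=o(1/n). \tag{A.8}
$$

**Step 4: what robustness implies.** Draw $\mathcal N\subseteq[n]$ independently of $U$, including each index independently with probability $1-2\epsilon$. Given $(\mathcal N,U)$, draw independent rows $X_i$, with density $w_U$ for $i\in\mathcal N$ and density $D'_U/(2\epsilon)$ otherwise.

Condition on $\mathcal N$. By causality, the observations before time $t$ are independent of $U$ given $\mathcal U_{t-1}$. Suppose that $i\in\mathcal N$, that $t\in(t_1,t_2]$, and that row $i$ is in a zone that has not dropped before $t$. Then
$$
\mathbb E[X_{it}\mid\mathcal F_{t-1},\mathcal U_{t-1}]=\pi+\sigma^2\Big(a\frac b{a+b}-b\frac a{a+b}\Big)=\pi .
$$
In all other cases with $i\in\mathcal N$, this conditional mean is $\pi$ by construction. So $\mathcal N\subseteq\mathcal H_0$ under the law of the data given $\mathcal N$.

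Apply robustness for each $\mathcal N$ and average. Conditioning on the data and $U$ gives
$$
\alpha\ge\mathbb E\Bigg[\frac1{|\widehat{\mathcal H}_1|\vee1}\sum_{i\in\widehat{\mathcal H}_1}\frac{(1-2\epsilon)w_U(X_i)}{p_U(X_i)}\Bigg]. \tag{A.9}
$$
Given $U$ alone, the rows are i.i.d. with density $p_U$. The integrand lies in $[0,1]$, so by (A.8) and (H) we may replace their density by $g_{j^*}$ at a cost $o(1)$. We use this law from now on.

For each $\zeta>0$, (A.8) also shows that $p_U(X_i)>(1+\zeta)g_{j^*}(X_i)$ has probability $o(1/n)$. So, uniformly in $i$, the summands in (A.9) are at least $(1-o_p(1))\psi_i$, where
$$
\psi_i=(1-2\epsilon)w_U(X_i)/g_{j^*}(X_i).
$$

**Step 5: large selections have too many nulls.** Fix $U$ such that zone $j=j^*$ never drops. The limits below are uniform over such $U$. Put
$$
y=\theta(s_T-k_j),\quad \nu=n\bar F(k_j)=n^{0.1+o(1)},\quad K=1-\epsilon+\sqrt\epsilon,\quad K'=(1-2\epsilon)e^{4\epsilon}>1 .
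$$
We need three limits.

- By Lemma 1(b), the measure $\mathbb P_0(y\in\cdot)/\bar F(k_j)$ converges weakly to $e^{-y}dy$ on each half-line $[y_1,\infty)$.
- Locally uniformly in $y$, we have $g_j\to g(y):=K+e^{y/2}$. For $y\ge0$ and large $n$, we also have $g_j=O(e^{0.6y})$ and $f(s_T)\le f(k_j)e^{-0.9y}$. So the tails of the integrals below are uniformly small.
- Given $s_T$ with $y$ bounded, $s_{t_1}$ and $s_{t_2}$ are hypergeometric with variances at most $T$. Hence the row is in zone $j$ with probability tending to one. Since $a\sqrt T\to0$, it follows that $\log w_U\to4\epsilon$ and $(1-2\epsilon)w_U\to K'$ in probability.

Define $y_0$ and $\psi^*$ by
$$
K+2e^{y_0/2}=\sqrt{K'}/\alpha,\qquad\psi^*=K'/g(y_0).
$$
These exist for small $\epsilon$, and $\psi^*\to2\alpha/(1+\alpha)<1$ as $\epsilon\to0$. So we can fix $\epsilon$, and then $y_1<y_0$, such that
$$
\psi^*g(y_1)<(1-2\epsilon)e^{-C_1\epsilon}.
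$$
Since $g_j$ increases with $s_T$, (A.6) shows that every row of $\Omega$ with $y<y_1$ has $\psi_i>\psi^*$. On $\{y<y_1\}$ the density $g_j$ is bounded. By (A.5), with probability tending to one, all observed rows with $y<y_1$ lie in $\Omega$.

Let $N$ be the number of rows with $y\ge y_0$. Both $N$ and the sum of $(\psi^*-\psi_i)_+$ over rows with $y\ge y_1$ are sums of i.i.d. variables in $[0,1]$. The three limits give their means, and Chebyshev's inequality gives
$$
\frac N\nu\xrightarrow{p}I:=\int_{y_0}^\infty g(y)e^{-y}dy=\frac{\sqrt{K'}}\alpha e^{-y_0},
$$
$$
\frac1\nu\sum_i(\psi^*-\psi_i)_+\xrightarrow{p}\int_{y_0}^\infty\{\psi^*g(y)-K'\}e^{-y}dy=(\psi^*-\alpha\sqrt{K'})I .
$$
The $p$-values of these $N$ rows are at most $(e^{-y_0}+o(1))\nu/n=(\alpha/\sqrt{K'}+o_p(1))N/n$. Fix $\alpha'\in(\alpha/\sqrt{K'},\alpha)$. With probability tending to one,
$$
|\mathrm{BH}(\alpha')|\ge N\ge n^{1/20}. \tag{A.10}
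$$

On the other hand, simultaneously for all sets $H$ with $|H|\ge(1-c)N$,
$$
\frac1{|H|}\sum_{i\in H}\psi_i\ge\psi^*-\frac{\sum_i(\psi^*-\psi_i)_+}{(1-c)N}=\psi^*-\frac{\psi^*-\alpha\sqrt{K'}}{1-c}+o_p(1).
$$
For small $c>0$, the constant on the right exceeds $\alpha(K')^{1/4}$. Averaging over $U$, we conclude from (A.9) that
$$
\mathbb P\big(|\widehat{\mathcal H}_1|\ge(1-c)N\big)\le(K')^{-1/4}+o(1).
$$
Together with (A.10), this shows that the event in (ii) has probability at least $1-(K')^{-1/4}-o(1)$ under a mixture of distributions in $\mathcal I$. The same bound then holds under one of them. Decreasing $c$ if necessary completes the proof. $\square$

### A.7 Proof of Theorem 5

Put $\epsilon=n^{-\vartheta}$, $\mu=\sigma\sqrt{2rL/T}$ and $\Lambda_t=\Lambda_t^{\mu/\sigma^2}$. Under $\mathbb Q$, each row has density $g=1-\epsilon+\epsilon\Lambda_T$. For fixed $p>1$, a Taylor expansion gives
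$$
\mathbb E_0\Lambda_T^p=n^{p(p-1)r+o(1)}. \tag{A.11}
$$

*Proof of (i).* By Lemma 1(a), the number of edges with $P_i\le\alpha/(2n)$ is binomial with mean at least $n^{1-\vartheta-(1-\sqrt r)_+^2+o(1)}$. This settles the case $r>(1-\sqrt{1-\vartheta})^2$.

Suppose that $r^*<r\le(1-\sqrt{1-\vartheta})^2$. Then $\vartheta<3/4$, $\tau>0$ and $r<1/4$. Define
$$
\omega=\max\{4r,1-\tau\}\in(0,1),\qquad p=\sqrt{\omega/r}\ge2,\qquad\eta=\vartheta+r-2\sqrt{\omega r}.
$$
We have $\eta>0$ because $2\sqrt r-r\le\vartheta$. Also $(p-2)\tau=(p-2)(1-\omega)$. Inserting this $p$ into (4.2) and using $r>r^*$ gives
$$
0<\eta<(1-\omega)/2\le\tau/2. \tag{A.12}
$$

Take $k=\lceil\pi T+\sigma\sqrt{2\omega LT}\rceil$, so that $q_k=n^{-\omega+o(1)}$ by Lemma 1. We drop the superscript $k$. For a row with the higher success probability, the mean of $E_{iT}$ is $n^{2\sqrt{\omega r}-r+o(1)}$. The lower bound follows from Lemma 1(a). The upper bound follows from (A.11) and Hölder's inequality, which gives $\mathbb E_0[\Lambda_T\varphi_k]\le(\mathbb E_0\Lambda_T^p)^{1/p}q_k^{1-1/p}$.

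Let $a_t=\mathbb E_{\mathbb Q}E_{it}$ and $\delta=a_T-1$. Then $\delta=n^{-\eta+o(1)}$. By (3.1), $0\le a_t-a_{t-1}\le\bar\beta\mu a_T=O(L/T)$. Since $E_{it}\le1/q_k$,
$$
\frac1n\sum_t\mathbb E_{\mathbb Q}(E_{it}-E_{i,t-1})^2\le\frac{T\bar\beta^2a_T}{nq_k}=n^{\omega-1+o(1)}. \tag{A.13}
$$
The rows are independent, so
$$
\mathbb E_{\mathbb Q}\sum_t(\bar E_t-\bar E_{t-1})^2\le O(\delta L/T)+n^{\omega-1+o(1)}. \tag{A.14}
$$
Under $\mathbb Q$, the process $\bar E_t$ is a submartingale, and (A.13) bounds the variance of its martingale part. By Doob's inequality, $\min_t\bar E_t\ge1/2$ with probability tending to one. Furthermore, $\mathrm{Var}(\bar E_T)\le a_T/(nq_k)=o(\delta^2)$ by (A.12).

Choose $\eta'\in(\eta,(1-\omega)/2)$ and $m=\lceil n^{\eta'}\rceil$. By (A.12), $m\in\mathcal M$ for large $n$. On the event $\min_t\bar E_t\ge1/2$, the inequalities $x-x^2\le\log(1+x)\le x$ show that the logarithm of the product in (3.2) is at least
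$$
m\log\bar E_T-4m^2\sum_t(\bar E_t-\bar E_{t-1})^2=m\delta(1+o_p(1))-o_p(1).
$$
Here we used (A.14) and $m^2L/T=O(1)$. Since $m\delta$ grows as a power of $n$, the test rejects with probability tending to one.

*Proof of (ii).* Choose $p>1$ with
$$
1-p\vartheta+p(p-1)r+(p-2)_+\tau/2<0.
$$
Let $\zeta=1/(L\sqrt T)$. Let $\nu$ be the first $t\ge0$ with $\epsilon\Lambda_t\ge\zeta$, or $T$ if there is none. Then $g'=1-\epsilon+\epsilon\Lambda_\nu$ is a density. Let $\mathbb Q'$ be the law of $n$ independent rows with this density.

Put $V=\epsilon\max_{0\le t\le T}\Lambda_t$. For large $n$, both $g$ and $g'$ are at least $1/2$, and so
$$
(\sqrt g-\sqrt{g'})^2\le\min\{V,V^2\}\mathbf 1\{V\ge\zeta\}\le V^p\zeta^{-(p-2)_+}.
$$
By Doob's $L^p$ inequality and (A.11), the $\mathbb P_0$-mean of the right side is $o(1/n)$. By (H), the total variation distance between $\mathbb Q$ and $\mathbb Q'$ tends to zero.

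Under $\mathbb Q'$, the conditional success probability of a row at time $t$ is
$$
\pi+\mathbf 1\{t\le\nu\}\frac{\mu\epsilon\Lambda_{t-1}}{1-\epsilon+\epsilon\Lambda_{t-1}}\le\pi(1+u),\qquad u=\frac{2\zeta\mu}\pi .
$$
Draw data from $\mathbb Q'$ and an independent geometric time with success probability $u$. Set all observations to zero from that time on. The resulting distribution has $\xi_{it}\le(1-u)\pi(1+u)\le\pi$, so its network is empty. Its total variation distance from $\mathbb Q'$ is at most $Tu=O(L^{-1/2})$. A robust test therefore rejects under $\mathbb Q$ with probability at most $\alpha+o(1)$. $\square$
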